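# The Limit of Variable Splitting in Alternating Direction Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shroff improved the convergence guarantee of the Alternating Direction Method of Multipliers (ADMM) for linear programming by changing the variable splitting. We determine how much any further change of splitting can gain in the tail. A splitting here is an exact reformulation of any size, fixed before the right-hand side and cost are known, whose ADMM step consists of a linear solve and scalar piecewise linear maps. For programs with box constraints or an $\ell_1$ term, we consider the worst local error-bound constant over nondegenerate instances. We prove that its infimum over all splittings is exactly $\bar\chi^*(A)$, the optimally rescaled condition number of the constraint matrix known from interior point theory. Diagonal rescalings of the Wang–Shroff splitting already approach this infimum. On the same instances, the best worst-case number of iterations that halves a small distance to the fixed-point set is $\Theta(\bar\chi^*(A))$. For the standard form with bounded feasible regions, we prove the weaker lower bound $\sqrt{\bar\chi^*(A)/n}$ on the error-bound constant. For an explicit banded matrix with $m$ rows and singular values in $[1,5]$, every splitting needs $2^{m-2}$ iterations per halving in the worst case, in all three forms.

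## 1 Introduction

This paper asks how fast ADMM can be made on a linear program (LP)

$$\min_{x\in\mathbb R^n}\ c^Tx+h(x)\quad \text{s.t.}\quad Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. We consider three choices of $h$.

- In the *box form*, $h$ is the indicator function of $[-1,1]^n$. Other finite bounds reduce to this case by a shift and a column scaling.
- In the *$\ell_1$ form*, $h(x)=\|x\|_1$. This form contains basis pursuit.
- In the *standard form*, $h$ is the indicator function of $\mathbb R^n_+$.

To run ADMM, one must first split (1) into two easy blocks. Eckstein and Bertsekas [2] did so with $mn$ auxiliary variables. Wang and Shroff [1] took up their question of whether other efficient splittings exist. They gave one in dimension $O(m+n)$ that needs $2\gamma^2\log(2D_0/\epsilon)$ iterations. Here $D_0$ is the initial distance to the fixed points, and $\gamma$ is an error-bound constant, which they estimate through $\|A\|$ and a Hoffman constant.

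Many other splittings are available. One can copy variables, add redundant inequalities or quadratic penalties, give each constraint its own penalty parameter, or pass to an extended formulation of exponential size. It is natural to ask how small $\gamma$ can be made in these ways.

Earlier work mostly fixes the formulation. Penalty parameters and diagonal metrics are optimized in [4, 5], and lower bounds for strongly convex problems appear in [5, 6]. The tail of a given splitting is described by spectral analysis and principal angles in [7, 8, 9]. Applegate, Hinder, Lu and Lubin [10] use restarts to make the dependence on the error-bound constant linear, and they prove a matching worst-case lower bound for a class of first-order methods. These results leave open whether a reformulation can lower the constant itself.

Our answer involves a quantity from another part of LP theory. The condition number $\bar\chi(A)$ governs the interior point method of Vavasis and Ye [11]. Its infimum $\bar\chi^*(A)$ over column scalings was studied in [12, 13], and the related circuit imbalance governs the first-order method of [14]. These measures are described by circuits, which an extended formulation need not pass on to its projection [15]. We work instead with the duality gap, following Yannakakis's idea [16] that an extended formulation factorizes the slack matrix. We know of no earlier result that determines the best ADMM constant over all reformulations for a given matrix.

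Our contributions are as follows. All worst cases are over nondegenerate instances and starting points near the fixed-point set, for the class of splittings in Section 2.2.

(i) In the box and $\ell_1$ forms, the infimum of the worst-case error-bound constant over all splittings equals $\bar\chi^*(A)$. Every splitting is matched, on all bases at once and to any accuracy, by a diagonal rescaling of the splitting in [1] (Theorem 1). This is the main result.

(ii) In the standard form with bounded feasible regions, the infimum lies between $\sqrt{\bar\chi^*(A)/n}$ and $\bar\chi^*(A)$ (Theorem 2). We do not determine it exactly.

(iii) In the box and $\ell_1$ forms, the best worst-case halving time is $\Theta(\bar\chi^*(A))$. The lower bound also holds with averaging, restarts and Halpern steps (Theorem 3).

(iv) For the $\ell_1$ form with any set of orthonormal Walsh–Hadamard rows, the error-bound constant of [1] is within $\sqrt2$ of optimal. For an explicit matrix with $\|A\|\le5$, every splitting is exponentially slow in the worst case (Section 5).

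## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean or spectral unless marked otherwise, $e_i$ is a unit vector, and $\iota\{\cdot\}$ is the $0/{+\infty}$ indicator. Let $L=\ker A$. A *basis* is a set $B\subset[n]$ with $A_B$ invertible, and $N=[n]\setminus B$. For a positive diagonal matrix $W$, define

$$\chi_B(W)=\|W_BA_B^{-1}AW^{-1}\|=\max_{0\ne v\in L}\frac{\|Wv\|}{\|W_Nv_N\|}=\max_{0\ne v\in L^\perp}\frac{\|W^{-1}v\|}{\|W_B^{-1}v_B\|}. \tag{2}$$

All three expressions equal $(1+\|W_BA_B^{-1}A_NW_N^{-1}\|^2)^{1/2}$. In agreement with [13], we put

$$\bar\chi(A)=\max_B\chi_B(I),\qquad \bar\chi^*(A)=\inf_W\max_B\chi_B(W).$$

The *gap* of a closed proper convex function $\varphi$ is $\Delta_\varphi(x,s)=\varphi(x)+\varphi^*(s)-x^Ts$. It is nonnegative and convex in each argument. It vanishes exactly when $s\in\partial\varphi(x)$.

Write $h(x)=\sum_ih_i(x_i)$. A *KKT pair* $(x^*,s^*)$ of (1) satisfies $Ax^*=b$, $s^*+c\in L^\perp$ and $\Delta_h(x^*,s^*)=0$. The instance $(b,c)$ is *nondegenerate with basis $B$* if it has a KKT pair with

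$$x_i^*\in\operatorname{int}\partial h_i^*(s_i^*)\quad(i\in B),\qquad s_j^*\in\operatorname{int}\partial h_j(x_j^*)\quad(j\in N). \tag{3}$$

This is the usual primal and dual nondegeneracy, and it makes the KKT pair unique.

A *generalized quadratic* is a convex quadratic function on a nonempty affine subspace, equal to $+\infty$ elsewhere. Its subdifferential has an affine graph. A partial minimum of it that is finite somewhere is attained and is again a generalized quadratic.

We also use two standard facts about proper convex piecewise linear-quadratic (PLQ) functions [17, 10.22 and 11.16]. A finite infimum is attained, and the subdifferential sum rule holds without a constraint qualification.

### 2.2 Splittings

**Definition 1.** A *splitting* $\mathcal S$ of $(A,h)$ consists of a dimension $d$, a generalized quadratic $f(x,b,u)$ with $u\in\mathbb R^d$, and a function $g(u)=\sum_{l=1}^dg_l(u_l)$ with each $g_l$ proper, convex and PLQ, such that

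$$\inf_u\ f(x,b,u)+g(u)=h(x)+\iota\{Ax=b\}\qquad\text{for all }x,b. \tag{4}$$

The splitting may depend on $A$ in any way, and $d$ is unrestricted. For a solvable instance $(b,c)$, let $F(u)=\min_x c^Tx+f(x,b,u)$. ADMM is applied to $\min F(u)+g(y)$ subject to $u=y$, with multiplier $z$. In the variable $p=y+z$, it is the Douglas–Rachford iteration [3]

$$p^{k+1}=T(p^k),\qquad T(p)=p-y+\operatorname{prox}_F(2y-p),\qquad y=\operatorname{prox}_g(p). \tag{5}$$

One step is a linear solve followed by $d$ scalar operations. Both $T$ and $R=2T-I$ are nonexpansive. The fixed-point set is

$$G^*=\{u+z:\ z\in\partial g(u),\ -z\in\partial F(u)\}.$$

Penalty parameters, even one per constraint, are absorbed by rescaling $u$. An equality enforced through a multiplier is a coordinate with $g_l=\iota\{u_l=0\}$.

Let $D(p)=\operatorname{dist}(p,G^*)$, which is the quantity contracted in the analysis of [1]. We measure the tail by two numbers.

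- The *error-bound constant* $\gamma(b,c)$ is the infimum of all $\gamma\ge1$ such that $D(p)\le\gamma\|T(p)-p\|$ whenever $D(p)$ is small enough. This is the local version of inequality (20) in [1].
- The *halving time* $\tau(b,c)$ is the least $k\ge1$ such that $D(T^kp)\le D(p)/2$ whenever $D(p)$ is small enough.

Let $\Gamma_B(\mathcal S)$ be the supremum of $\gamma(b,c)$ over nondegenerate instances with basis $B$, and let $\Gamma(\mathcal S)=\max_B\Gamma_B(\mathcal S)$. Let $\tau(\mathcal S)$ be the supremum of $\tau(b,c)$ over all nondegenerate instances.

### 2.3 Tail Convergence of the Wang–Shroff Splitting

For a positive diagonal $W$ and $t>0$, define the splitting $\mathcal S_{W,t}$ by

$$f=\iota\{u=A_1x-\bar b\},\qquad A_1=\begin{bmatrix}tA\\W\end{bmatrix},\qquad \bar b=\begin{bmatrix}tb\\0\end{bmatrix},\qquad g(u',u'')=\iota\{u'=0\}+h(W^{-1}u'').$$

The method of [1] with $\rho=1$ and exact subproblem solves is $\mathcal S_{I,1}$. The following lemma is a principal-angle computation of the kind in [8, 9].

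**Lemma 1.** (Tail of the diagonal splittings) *In all three forms, on a nondegenerate instance with basis $B$, the splitting $\mathcal S_{W,t}$ has a unique fixed point, and $T$ is affine near it. The constant $\gamma=\gamma(b,c)$ is attained, and*

$$\chi_B(W)\le\gamma\le\chi_B(W)\sqrt{1+\frac1{t^2\sigma_{\min}^2(AW^{-1})}},\qquad \tfrac34\gamma^2\le\tau(b,c)\le3\gamma^2.$$

Letting $t\to\infty$ shows that $\inf_{\mathcal S}\Gamma(\mathcal S)\le\bar\chi^*(A)$.

## 3 Lower Bound for All Splittings

In this section we extract a diagonal scaling from an arbitrary splitting. We first show that the gap of $h$ is a sum of scalar gaps of the lifted problem. This forbids cancellation between the lifts of different unit vectors, so their lengths can serve as weights. A kernel vector that is badly conditioned in these weights then yields a slow starting point. The proofs are in the Appendix.

We only need instances with $c\in L$. For them it is convenient to replace $f$ by

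$$f_0(x,u)=\min_{\xi\in L^\perp}f(x+\xi,Ax,u).$$

For $x\in\operatorname{dom}h$ and $s\in\operatorname{dom}h^*$, define the sets of *primal and dual lifts*

$$U(x)=\{u: f_0(x,u)+g(u)=h(x)\},\qquad Z(s)=\{z: f_0^*(s,-z)+g^*(z)=h^*(s)\}.$$

We write $\Delta_l$ for $\Delta_{g_l}$.

**Lemma 2.** (Factorization of the gap) *In all three forms, the following hold.*

*(i) The sets $U(x)$ and $Z(s)$ are nonempty, closed and convex. On any convex set where $h$ is affine, a convex combination of primal lifts is a lift of the corresponding combination. The same holds for $h^*$ and dual lifts.*

*(ii) For all $u\in U(x)$ and $z\in Z(s)$,*

$$\Delta_h(x,s)=\sum_{l=1}^d\Delta_l(u_l,z_l). \tag{6}$$

*(iii) Let $c\in L$. If $Ax=b$ and $s+c\in L^\perp$, then $-z\in\partial F(u)$ for all $u\in U(x)$ and $z\in Z(s)$. If $(b,c)$ is nondegenerate, then $G^*=U(x^*)+Z(s^*)$.*

The next lemma turns a configuration of lifts, which need not be near the solution, into a bound on the local constant.

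**Lemma 3.** (Estimation of the error-bound constant) *Let $(b,c)$ be nondegenerate, with $c\in L$ and $\gamma(b,c)<\infty$.*

*(i) If $x-x^*\in L$, $u\in U(x)$, $z\in Z(s^*)$ and $\Delta_g(y,z)=0$, then $\operatorname{dist}(y,U(x^*))\le\gamma(b,c)\|y-u\|$.*

*(ii) If $s-s^*\in L^\perp$, $z\in Z(s)$, $u\in U(x^*)$ and $\Delta_g(u,y)=0$, then $\operatorname{dist}(y,Z(s^*))\le\gamma(b,c)\|y-z\|$.*

Every pair satisfying (3) is the KKT pair of an instance with $c\in L$. Indeed, take $b=Ax^*$ and let $c$ be the projection of $-s^*$ onto $L$. This fact, Lemma 2(i)–(ii) and Lemma 3 are all that the lower bounds use. Together they are invariant under the exchange

$$(h,\ g,\ U,\ L,\ B)\ \longleftrightarrow\ (h^*,\ g^*,\ Z,\ L^\perp,\ N), \tag{7}$$

which swaps the $\ell_1$ form and the box form.

Consider the $\ell_1$ form, and translate the lifted coordinates so that $0\in U(0)$. Let $E\subset[d]$ be the set of coordinates on which the vectors in $\bigcup_sZ(s)$ do not all agree. Fix lifts $u^{i,\pm}\in U(\pm e_i)$, and put $w_{i,\pm}=\|u_E^{i,\pm}\|$.

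**Lemma 4.** (No cancellation) *Let $\sigma\in\{\pm1\}^n$ and $u^i=u^{i,\sigma_i}$. Choose $z^j\in Z(\sigma-\sigma_je_j)$, and let $J_j=\{l:\Delta_l(u^j_l,z^j_l)>0\}$.*

*(i) There is a constant $C$ with $\|u_E\|\le C\|x\|_1$ for all $x$ and all $u\in U(x)$.*

*(ii) For each $l\in E$, the numbers $u^1_l,\dots,u^n_l$ are all nonnegative or all nonpositive.*

*(iii) The sets $J_j$ are disjoint nonempty subsets of $E$, and $u^j_l\ne0$ for $l\in J_j$. For $i\ne j$, the vector $u^i$ vanishes on $J_j$, and $\Delta_g(u^i,z^j)=0$.*

Part (iii) shows that all $w_{i,\pm}$ are positive. We can therefore define a scaling by

$$W_{ii}^2=w_{i,+}^2+w_{i,-}^2. \tag{8}$$

In Lemma 3, parts (i) and (ii) of Lemma 4 bound the distance from below, and part (iii) bounds the residual from above. Neither estimate loses a factor depending on $d$.

**Theorem 1.** (Optimal splitting) *In the box form and the $\ell_1$ form, every splitting $\mathcal S$ admits a positive diagonal matrix $W$ such that*

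$$\Gamma_B(\mathcal S)\ge\chi_B(W)=\lim_{t\to\infty}\Gamma_B(\mathcal S_{W,t})\qquad\text{for every basis }B.$$

*Consequently, $\inf_{\mathcal S}\Gamma(\mathcal S)=\bar\chi^*(A)$.*

**Remark 1.** A penalty parameter $\rho$ replaces the lifts $(u,z)$ by $(\sqrt\rho\,u,z/\sqrt\rho)$. This scales both sides of each inequality in Lemma 3 equally. The same instances are therefore hard for all $\rho$, and tuning $\rho$ to the instance does not evade the bound.

In the standard form, a kernel vector with mixed signs has no lift, and the argument gives less. A *circuit* is a nonzero vector of $L$ with minimal support.

**Theorem 2.** (Standard form) *In the standard form, every splitting $\mathcal S$ admits weights $\omega_i>0$ such that*

$$\omega_i|v_i|\le\Gamma(\mathcal S)\,\omega_j|v_j|\qquad\text{for every circuit }v\text{ with }v_iv_j<0. \tag{9}$$

*If the feasible regions are bounded, that is, $L\cap\mathbb R^n_+=\{0\}$, then*

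$$\sqrt{\bar\chi^*(A)/n}\le\inf_{\mathcal S}\Gamma(\mathcal S)\le\bar\chi^*(A).$$

## 4 Iteration Complexity

Call a method an *averaging scheme* if $p^{k+1}$ lies in the convex hull of $\{p^j,R(p^j):j\le k\}$. This covers ADMM, relaxation with factor at most $2$, averages of the iterates, Halpern iteration, and restarted versions of these.

**Lemma 5.** (From error bounds to iterations) *For every splitting and solvable instance, $\tau(b,c)\ge\gamma(b,c)/2$. If an averaging scheme halves $D$ within $k\ge1$ steps from every start with small enough $D$, then $k\ge\gamma(b,c)/4$.*

Restarts are known to give a linear dependence on the error-bound constant [10]. For unmodified ADMM, Lemma 1 might suggest that Lemma 5 can be raised to order $\gamma^2$. The following splitting shows that it cannot. It damps the iteration through auxiliary variables, a device used for saddle flows by You and Mallada [18].

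Start from $\mathcal S_{W,t}$, and let $P$ be the orthogonal projector onto the range of $A_1$. Put $\Gamma=\Gamma(\mathcal S_{W,t})$, $\eta=1/(4\Gamma)$ and $\delta=\eta/(1-2\eta)$. Define $\hat{\mathcal S}$ on the lifted variables $(u,a,e)\in\mathbb R^{3(m+n)}$ by

$$\hat f=\frac\delta2\|P(u-a)\|^2+\frac1{2\delta}\|e\|^2+\iota\{u=A_1x-\bar b+e,\ Pe=0\},\qquad \hat g=g(u)+\iota\{e=0\}.$$

Condition (4) holds because $e$ must vanish and one can take $a=u$.

**Lemma 6.** (A matching splitting) *In all three forms, $\tau(\hat{\mathcal S})\le90\,\Gamma(\mathcal S_{W,t})$. One ADMM step for $\hat{\mathcal S}$ can be carried out with one step for $\mathcal S_{W,t}$ and $O(m+n)$ further operations.*

Combining Theorem 1 with Lemmas 1, 5 and 6 gives the optimal order of the halving time.

**Theorem 3.** (Optimal tail complexity) *In the box form and the $\ell_1$ form,*

$$\tfrac12\bar\chi^*(A)\le\inf_{\mathcal S}\tau(\mathcal S)\le90\,\bar\chi^*(A),\qquad\text{whereas}\qquad \inf_{W,t}\tau(\mathcal S_{W,t})\ge\tfrac34\bar\chi^*(A)^2.$$

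*On any splitting, an averaging scheme needs at least $\bar\chi^*(A)/4$ steps to halve $D$, in the worst case over nondegenerate instances and nearby starts.*

We do not claim that an optimal $W$ is easy to find. Dadush et al. [13, Theorem 2.5] compute, in $O(n^2m^2+n^3)$ time, a scaling with $\max_B\chi_B(W)\le n\bar\chi^*(A)^3$.

## 5 Examples

### 5.1 Well-structured Constraint Matrix

The largest speedups reported in [1] are for basis pursuit with Walsh–Hadamard rows. For these matrices, no rescaling of the columns is needed.

**Corollary 1.** *If a transitive group of coordinate permutations preserves $L$, then $\bar\chi^*(A)=\bar\chi(A)$. In particular, let $A$ consist of any $m<n$ rows of the orthonormal Walsh–Hadamard matrix. Then, in the $\ell_1$ form, $\Gamma(\mathcal S_{I,1})\le\sqrt2\,\Gamma(\mathcal S)$ for every splitting $\mathcal S$.*

### 5.2 Sparse Constraint Matrix

The rate $O(\|A\|^2\log(1/\epsilon))$ in [1] suppresses a Hoffman constant. No splitting makes the suppressed factor polynomial in the dimension.

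**Corollary 2.** *Let $m\ge2$ be even, and define $A\in\mathbb R^{m\times(m+2)}$ by $(Ax)_i=x_{i-1}+3x_i+x_{i+1}$ for $i\in[m]$. Its singular values lie in $[1,5]$. In each of the three forms, every splitting satisfies $\Gamma(\mathcal S)\ge2^{m-1}$ and $\tau(\mathcal S)\ge2^{m-2}$.*

## 6 Conclusions

For nondegenerate box-constrained and $\ell_1$ programs, choosing the splitting with the best worst-case error-bound constant reduces to choosing $n$ diagonal weights. The optimal value is $\bar\chi^*(A)$, which also gives the optimal order of the halving time. The exact value for the standard form remains open.

The lower bounds concern guarantees that are uniform over nearby starting points, with distance measured in the ADMM variable $p$, as in [1]. They do not bound the asymptotic rate of an individual trajectory. They also do not cover nonseparable proximal steps, or splittings that depend on $(b,c)$ or change during the run.

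## A Proof of Lemma 1

A fixed point has the form $(0,Wx)+(\lambda,W^{-1}s)$, where $(x,s)$ is a KKT pair and $c+tA^T\lambda+s=0$. Hence there is exactly one fixed point $p^*$.

By (3), $\operatorname{prox}_g$ is affine near $p^*$. Its linear part $Q$ is the projector onto the coordinates $B$ of $u''$. The linear part of $\operatorname{prox}_F$ is the projector $P$ onto the range of $A_1$. So $T$ has linear part $M=PQ+(I-P)(I-Q)$, and expanding gives

$$(I-M)^T(I-M)=(P-Q)^2,\qquad M^TM=I-(P-Q)^2.$$

Thus $\gamma^{-2}$ is the smallest eigenvalue of $(P-Q)^2$. This matrix commutes with $P$ and $Q$, and hence with $M$.

Let $K=W_BA_B^{-1}[\,t^{-1}I,\ -A_NW_N^{-1}]$. The range of $P$ is the graph of $K$ over $\ker Q$. The kernel of $P$ is the graph of $-K^T$ over the range of $Q$. On these two invariant subspaces, $\|(P-Q)\xi\|$ equals $\|(I-Q)\xi\|$ and $\|Q\xi\|$, respectively. In both cases the minimum over unit vectors is $(1+\|K\|^2)^{-1/2}$. Therefore

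$$\gamma^2=\|I+KK^T\|=\big\|W_BA_B^{-1}\,(t^{-2}I+AW^{-2}A^T)\,A_B^{-T}W_B\big\|.$$

The bounds on $\gamma$ follow from (2) and $I\preceq\sigma_{\min}^{-2}(AW^{-1})\,AW^{-2}A^T$.

Finally, $\|M^k\xi\|^2\le(1-\gamma^{-2})^k\|\xi\|^2$, with equality on the lowest eigenspace of $(P-Q)^2$. So $\tau$ is the least $k\ge1$ with $(1-\gamma^{-2})^k\le1/4$. The bounds on $\tau$ follow from $1-k\gamma^{-2}\le(1-\gamma^{-2})^k\le \exp(-k/\gamma^2)$. ∎

## B Proof of Lemma 2

Choose $(x,u)$ with $f(x,Ax,u)+g(u)$ finite. By (4), only $\xi=0$ contributes to $f_0(x,u)$, so this value is finite. Hence $f_0$ is a generalized quadratic. Condition (4) also gives

$$\inf_u f_0(x,u)+g(u)=h(x),\qquad\text{and so}\qquad f_0^*(s,-z)+g^*(z)\ge h^*(s)\ \text{ for all } s,z. \tag{10}$$

**(i)** The set $U(x)$ is nonempty because a finite PLQ infimum is attained. For $s\in\operatorname{dom}h^*$, the function $f_0(x,u)+g(u)-s^Tx$ attains its infimum $-h^*(s)$ at some $(x,u)$. The sum rule gives $z\in\partial g(u)$ with $(s,-z)\in\partial f_0(x,u)$. Adding the two Fenchel equalities shows that $z\in Z(s)$.

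By (10), the equalities defining $U(x)$ and $Z(s)$ can be replaced by "$\le$". The remaining claims follow because their left-hand sides are closed and jointly convex.

**(ii)** The definition of the lifts gives

$$\Delta_h(x,s)=\Delta_{f_0}\big((x,u),(s,-z)\big)+\Delta_g(u,z).$$

It therefore suffices to prove that

$$(s,-z)\in\partial f_0(x,u). \tag{11}$$

This holds when $\Delta_h(x,s)=0$, since both terms on the right are nonnegative.

In general, choose $(x',s')$ with $\Delta_h(x,s')=\Delta_h(x',s')=\Delta_h(x',s)=0$. One can take $(0,\operatorname{sign}x)$ in the $\ell_1$ form, $(\operatorname{sign}s,0)$ in the box form, and $(0,0)$ in the standard form. Let $u'\in U(x')$ and $z'\in Z(s')$. The three points

$$(x,u;\,s',-z'),\qquad(x',u';\,s',-z'),\qquad(x',u';\,s,-z)$$

lie in the graph of $\partial f_0$. This graph is affine, so it contains the first point minus the second plus the third. That is (11).

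**(iii)** Every vector of $\mathbb R^n$ can be written as $x+\xi$ with $Ax=b$ and $\xi\in L^\perp$, and $c^T\xi=0$. Hence

$$F(u)=\min\{c^Tx+f_0(x,u):Ax=b\}.$$

For any $(x',u')$ with $Ax'=b$, relation (11) gives

$$c^Tx'+f_0(x',u')\ge c^Tx+f_0(x,u)+(c+s)^T(x'-x)-z^T(u'-u).$$

Since $(c+s)^T(x'-x)=0$, we get $-z\in\partial F(u)$. Together with (6), this shows that $U(x^*)+Z(s^*)\subset G^*$.

Conversely, let $z\in\partial g(u)$ and $-z\in\partial F(u)$, and let $x$ attain the minimum defining $F(u)$. Then $(x,u)$ minimizes $c^Tx+f_0(x,u)+z^Tu$ subject to $Ax=b$. So (11) holds for some $s\in-c+L^\perp$. The Fenchel equalities give

$$[f_0(x,u)+g(u)]+[f_0^*(s,-z)+g^*(z)]=x^Ts\le h(x)+h^*(s).$$

By (10), we conclude that $u\in U(x)$, $z\in Z(s)$ and $\Delta_h(x,s)=0$. Thus $(x,s)$ is a KKT pair, and it equals $(x^*,s^*)$. ∎

## C Proof of Lemma 3

**(i)** Let $\bar u$ be the point of $U(x^*)$ nearest to $y$. For $\theta\in(0,1]$, put

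$$y_\theta=\bar u+\theta(y-\bar u),\qquad u_\theta=\bar u+\theta(u-\bar u),\qquad p_\theta=y_\theta+z.$$

By the hypothesis and Lemma 2, $z$ is a subgradient of $g$ at $y$ and $\bar u$. Likewise, $-z$ is a subgradient of $F$ at $u$ and $\bar u$. The set of points with a given subgradient is convex, so

$$\operatorname{prox}_g(p_\theta)=y_\theta,\qquad\operatorname{prox}_F(u_\theta-z)=u_\theta.$$

The nonexpansive map $\operatorname{prox}_g$ sends $G^*$ into $U(x^*)$. Therefore

$$D(p_\theta)\ge\operatorname{dist}(y_\theta,U(x^*))=\theta\|y-\bar u\|.$$

Equality holds because $\bar u+z\in G^*$.

Now apply the nonexpansive map $I-\operatorname{prox}_F$ to $y_\theta-z$ and $u_\theta-z$. This gives

$$\|T(p_\theta)-p_\theta\|=\|y_\theta-\operatorname{prox}_F(y_\theta-z)\|\le\theta\|y-u\|.$$

The claim follows from the definition of $\gamma(b,c)$ by taking $\theta$ small.

**(ii)** Let $\bar z$ be the point of $Z(s^*)$ nearest to $y$. Put $y_\theta=\bar z+\theta(y-\bar z)$, $z_\theta=\bar z+\theta(z-\bar z)$ and $p_\theta=u+y_\theta$. Subdifferentials are convex, so $y_\theta\in\partial g(u)$ and $-z_\theta\in\partial F(u)$.

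The nonexpansive map $I-\operatorname{prox}_g$ sends $p_\theta$ to $y_\theta$ and $G^*$ into $Z(s^*)$. As before, $D(p_\theta)=\theta\|y-\bar z\|$. Moreover,

$$\|T(p_\theta)-p_\theta\|=\|\operatorname{prox}_F(u-y_\theta)-\operatorname{prox}_F(u-z_\theta)\|\le\theta\|y-z\|.$$

Again take $\theta$ small. ∎

## D Proof of Lemma 4

Here $\Delta_h(x,s)=\|x\|_1-x^Ts$ for $s\in[-1,1]^n$. Since $0\in U(0)$, identity (6) gives $\Delta_l(0,z_l)=0$ for every dual lift $z$. In other words, $g_l^*(z_l)=-g_l(0)$. Hence every primal lift $u$ and all dual lifts $z,z'$ satisfy

$$\Delta_l(u_l,z'_l)-\Delta_l(u_l,z_l)=u_l(z_l-z_l'). \tag{12}$$

**(i)** For $l\in E$, fix dual lifts with $z_l\ne z_l'$. By (6), both gaps in (12) lie in $[0,2\|x\|_1]$. So $|u_l|\le2\|x\|_1/|z_l-z'_l|$.

**(ii)** Take $z^0\in Z(\sigma)$. By (6), $\Delta_l(u^i_l,z^0_l)=0$ for all $i$ and $l$. Then (12) gives

$$u_l^i\,(z_l^0-z_l')=\Delta_l(u^i_l,z'_l)\ge0\qquad\text{for every dual lift }z'. \tag{13}$$

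For $l\in E$, choose $z'$ with $z'_l\ne z_l^0$. This choice does not depend on $i$, which proves the claim.

**(iii)** By (6), $\Delta_g(u^i,z^j)$ equals $1$ for $i=j$ and $0$ otherwise. So $J_j$ is nonempty. Let $l\in J_j$, and use (13) with $z'=z^j$. The case $i=j$ shows that $u^j_l\ne0$ and $z^0_l\ne z^j_l$, so $l\in E$. The case $i\ne j$ then forces $u_l^i=0$. In particular, $l\notin J_i$. ∎

## E Proof of Theorem 1

Consider first the $\ell_1$ form, with $W$ given by (8). Fix a basis $B$, and assume that $\Gamma_B=\Gamma_B(\mathcal S)$ is finite. Let $v\in L$ with $\|v\|_1=1/2$, and choose $\sigma\in\{\pm1\}^n$ with $\sigma_iv_i=|v_i|$. In the notation of Lemma 4, put

$$u=\sum_i|v_i|u^i,\qquad J=\bigcup_{j\in N}J_j,\qquad z=\frac1{|N|}\sum_{j\in N}z^j.$$

Parts (ii) and (iii) of that lemma give, respectively,

$$\|u_E\|^2\ge\sum_{i=1}^nv_i^2w_{i,\sigma_i}^2,\qquad\|u_J\|^2\le\sum_{j\in N}v_j^2w_{j,\sigma_j}^2. \tag{14}$$

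**Claim:** $\|u_E\|\le\Gamma_B\|u_J\|$.

If $u_{E\setminus J}=0$, the claim follows from $\Gamma_B\ge1$. Otherwise let $\alpha=\|u_{E\setminus J}\|^2/\|u_E\|^2$, and define

$$y_l=\begin{cases}0,&l\in J,\\u_l,&l\in E\setminus J,\\\alpha u_l,&l\notin E.\end{cases}$$

Then

$$\|y-\alpha u\|^2=(1-\alpha)^2\|u_{E\setminus J}\|^2+\alpha^2\|u_J\|^2=\frac{\|u_{E\setminus J}\|^2\,\|u_J\|^2}{\|u_E\|^2}. \tag{15}$$

We check that $\Delta_g(y,z)=0$. For $l\in J$, we have $\Delta_l(0,z_l)=0$ because $z$ is a dual lift. For $l\notin J$, we have $\Delta_l(u_l^i,z_l^j)=\Delta_l(0,z^j_l)=0$ for all $i\in[n]$ and $j\in N$. Here $y_l$ is a convex combination of $0,u_l^1,\dots,u_l^n$, and $z_l$ is a convex combination of the $z_l^j$. Convexity in each argument gives $\Delta_l(y_l,z_l)=0$.

For $0<\varepsilon\le1/(2n)$, let

$$x^*=\varepsilon\sum_{i\in B}\sigma_ie_i,\qquad s^*=\sigma-\frac1{|N|}\sum_{j\in N}\sigma_je_j.$$

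This pair satisfies (3), so it defines a nondegenerate instance with basis $B$ and $c\in L$. By Lemma 2(i),

$$z\in Z(s^*),\qquad \alpha u+\varepsilon\sum_{i\in B}u^i\in U(x^*+\alpha v).$$

It follows that

$$\|u_{E\setminus J}\|-Cn\varepsilon\overset{(a)}{\le}\operatorname{dist}(y,U(x^*))\overset{(b)}{\le}\Gamma_B\Big(\|y-\alpha u\|+\varepsilon\Big\|\sum_{i\in B}u^i\Big\|\Big).$$

Step (a) restricts to the coordinates in $E$ and uses Lemma 4(i). Step (b) is Lemma 3(i). Letting $\varepsilon\to0$ and using (15) proves the claim.

The claim and (14) give

$$\sum_iv_i^2w_{i,\sigma_i}^2\le\Gamma_B^2\sum_{j\in N}v_j^2w_{j,\sigma_j}^2.$$

Add the same inequality for $(-v,-\sigma)$. By (8), the sum reads $\|Wv\|^2\le\Gamma_B^2\|W_Nv_N\|^2$. Since $v$ was an arbitrary direction in $L$, equation (2) gives $\Gamma_B\ge\chi_B(W)$.

For the box form, apply Lemma 4 and the argument above after the exchange (7). This yields a positive diagonal $W'$ with $\|W'v\|\le\Gamma_B\|W'_Bv_B\|$ for all $v\in L^\perp$ and all bases $B$. The last expression in (2) gives $\Gamma_B\ge\chi_B(W'^{-1})$.

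The limit in $t$ and the matching upper bound follow from Lemma 1. ∎

## F Proof of Theorem 2

Assume that $\Gamma=\Gamma(\mathcal S)$ is finite. Now $\Delta_h(x,s)=-x^Ts$ for $x\ge0$ and $s\le0$. Translate so that $0\in U(0)$, and fix $u^i\in U(e_i)$, $z^0\in Z(0)$ and $z^j\in Z(-e_j)$. Define $J_j$ as in Lemma 4. The proofs of (12), (13) and Lemma 4(iii) apply unchanged. Put $w_j=\|u^j_{J_j}\|>0$.

**Claim:** Let $B$ be a basis, $i\in B$ and $j\in N$. If $v\in L$ vanishes on $N\setminus\{j\}$ and $v_i,v_j>0$, then $w_iv_i\le\Gamma w_jv_j$.

Scale $v$ so that $\|v\|_1=1/2$, and let $0<\varepsilon\le1/(2n)$. The pair

$$x^*=[-v]_++\varepsilon\mathbf 1_B,\qquad s^*=-\mathbf 1_N/|N|$$

satisfies (3). Put $x=x^*+v=[v]_++\varepsilon\mathbf 1_B$. By Lemma 2(i), $u=\sum_rx_ru^r\in U(x)$ and $z=|N|^{-1}\sum_{r\in N}z^r\in Z(s^*)$.

Obtain $y$ from $u$ by setting the coordinates in $\bigcup_{r\in N}J_r$ to zero. As in Appendix E, $\Delta_g(y,z)=0$. Lemma 4(iii) gives

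$$\|y-u\|=w_jv_j,\qquad\|y_{J_i}\|=w_i(v_i+\varepsilon).$$

For $\bar u\in U(x^*)$, equations (6) and (12) give $0\le\bar u_l(z_l^0-z_l^i)\le x_i^*=\varepsilon$. So $\bar u_{J_i}=O(\varepsilon)$, uniformly in $\bar u$. Lemma 3(i) now proves the claim as $\varepsilon\to0$.

Apply the claim after the exchange (7), with the signs of $x$ and $s$ reversed. This gives weights $w'>0$ with the following property. If $r\in L^\perp$ vanishes on $B\setminus\{i\}$ and $r_i,r_j>0$, where $i\in B$ and $j\in N$, then $w_j'r_j\le\Gamma w_i'r_i$.

Let $v$ be a circuit with $v_iv_j<0$. Choose a basis $B\supset\operatorname{supp}(v)\setminus\{j\}$, so that $j\in N$. Let $r$ be row $i$ of $A_B^{-1}A$. Then $r_i=1$, and $r^Tv=0$ gives $r_j=|v_i/v_j|$. This proves (9) with $\omega_i=1/w_i'$.

If $L\cap\mathbb R^n_+=\{0\}$, every circuit has entries of both signs. Two entries of the same sign can be compared through one of the opposite sign. Thus $\omega_i|v_i|\le\Gamma^2\omega_j|v_j|$ on the support of every circuit.

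Each nonzero entry of $A_B^{-1}A_N$ is, up to sign, a ratio of two entries of a circuit. With $W=\operatorname{diag}(\omega)$, all entries of $W_BA_B^{-1}A_NW_N^{-1}$ are therefore at most $\Gamma^2$ in absolute value. Hence

$$\bar\chi^*(A)^2\le1+m(n-m)\Gamma^4\le n^2\Gamma^4.$$

The upper bound on the infimum follows from Lemma 1. ∎

## G Proof of Lemma 5

Let $r=\|T(p^0)-p^0\|$. Nonexpansiveness gives

$$\|T(p)-p^0\|\le\|p-p^0\|+r,\qquad\|R(p)-p^0\|\le\|p-p^0\|+2r.$$

By induction, $\|p^k-p^0\|\le kr$ for ADMM, and $\|p^k-p^0\|\le2kr$ for an averaging scheme. Halving $D$ requires moving a distance of at least $D(p^0)/2$. Hence $D(p^0)\le2kr$ in the first case and $D(p^0)\le4kr$ in the second, for all nearby starts. ∎

## H Proof of Lemma 6

Let $F$, $T$ and $R$ belong to $\mathcal S_{W,t}$, and put $P^\perp=I-P$ and $\tilde c=A_1(A_1^TA_1)^{-1}c$.

**The iteration.** Up to a constant, the first block of $\hat{\mathcal S}$ is

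$$\hat F(u,a,e)=\tilde c^Tu+\frac\delta2\|P(u-a)\|^2+\frac1{2\delta}\|e\|^2+\iota\{e=P^\perp(u+\bar b)\}.$$

At a state $(p,\alpha,\zeta)$, the proximal point of $\hat g$ is $(y,\alpha,0)$, where $y=\operatorname{prox}_g(p)$. Put $r=2y-p$ and

$$u_0=\operatorname{prox}_F(r)=Pr-\tilde c-P^\perp\bar b.$$

We compute $\operatorname{prox}_{\hat F}(r,\alpha,-\zeta)$ separately on the ranges of $P$ and $P^\perp$. Since $\eta=\delta/(1+2\delta)$, the solution is

$$a=\alpha+\eta P(u_0-\alpha),\qquad e=-\eta P^\perp(u_0-r+\zeta),\qquad u=u_0-(a-\alpha)+e.$$

The next state is $(p-y+u,\ a,\ \zeta+e)$.

Define $q=P\alpha-\tilde c-P^\perp(\zeta+\bar b)$. Using $R(p)=2u_0-r$, the step becomes

$$p^+=T(p)-\eta\,(R(p)-q),\qquad q^+=q+\eta\,(R(p)-q). \tag{16}$$

This proves the claim about the cost of a step.

The components $P^\perp\alpha$ and $P\zeta$ stay constant and do not enter (16). On a nondegenerate instance, the only fixed point of (16) is $p=q=p^*$. The squared distance to the fixed-point set is therefore

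$$V=\|p-p^*\|^2+\|q-p^*\|^2.$$

**A Lyapunov function.** Let $\pi=\pi(q)$ be the unique solution of $\pi=(1-2\eta)R(\pi)+2\eta q$, which exists by contraction. The map $q\mapsto\pi(q)$ is nonexpansive and fixes $p^*$. Put $\mu=\|p-\pi\|$ and $\nu=\|R(p)-q\|$. Rewrite (16) as

$$(p^+,q^+)=\tfrac12(p,q)+\tfrac12\big((1-2\eta)R(p)+2\eta q,\ \ 2\eta R(p)+(1-2\eta)q\big).$$

The squared distance from the last pair to $(p^*,p^*)$ is at most $V-4\eta(1-2\eta)\nu^2$. Since $\eta\le1/4$, convexity gives $V^+\le V-\eta\nu^2$.

We also have $\|p^+-\pi\|\le(1-\eta)\mu$ and $\|\pi(q^+)-\pi\|\le\eta\nu$. So $(\mu^+)^2\le(1-\eta)\mu^2+\eta\nu^2$. Hence $\Phi=V+\mu^2/2$ satisfies

$$\Phi^+\le\Phi-\frac\eta2(\mu^2+\nu^2). \tag{17}$$

**The rate.** From $\|q-R(\pi)\|\le\mu+\nu$ and the definition of $\pi$, we get

$$\|q-\pi\|\le\mu+\nu,\qquad\|T(\pi)-\pi\|\le\eta(\mu+\nu).$$

Since $\|\pi-p^*\|^2\le V$ and $V$ does not increase, the local error bound applies at $\pi$ throughout any run that starts close enough. It gives $\|\pi-p^*\|\le\Gamma\eta(\mu+\nu)=(\mu+\nu)/4$. Therefore

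$$\Phi\le\frac{(5\mu+\nu)^2+25(\mu+\nu)^2}{16}+\frac{\mu^2}2\le\frac{21}4(\mu^2+\nu^2).$$

With (17), this yields $\Phi^+\le(1-1/(42\Gamma))\Phi$.

Finally, $\mu\le\|p-p^*\|+\|q-p^*\|$ gives $V\le\Phi\le2V$. So $V$ falls by a factor of $4$ within $\lceil42\,\Gamma\ln8\rceil\le90\,\Gamma$ steps. ∎

## I Proof of Corollaries 1 and 2

**Corollary 1.** Let $\Pi_B$ be the $n\times n$ matrix with rows $A_B^{-1}A$ on $B$ and zero rows elsewhere. Then $\chi_B(W)=\|W\Pi_BW^{-1}\|$. For any square $M$ and positive diagonal $\Lambda$, the matrix $M^TM$ is similar to $(\Lambda M^T\Lambda^{-1})(\Lambda M\Lambda^{-1})$. Hence

$$\|M\|^2\le\|\Lambda^{-1}M\Lambda\|\,\|\Lambda M\Lambda^{-1}\|.$$

So $\log\max_B\chi_B(W)$ is midpoint convex in $(\log W_{ii})_i$, and it is convex by continuity. It is also invariant under the group. Averaging over the group shows that a multiple of $I$ is optimal.

The Walsh–Hadamard rows are multiples of the characters of $\mathbb F_2^{\log_2n}$. Translations act transitively on the coordinates and change each row only by a sign, so they preserve $L$. Since $\sigma_{\min}(A)=1$, Lemma 1 and Theorem 1 give

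$$\Gamma(\mathcal S_{I,1})\le\sqrt2\,\bar\chi(A)=\sqrt2\,\bar\chi^*(A)\le\sqrt2\,\Gamma(\mathcal S).\qquad∎$$

**Corollary 2.** All row and column sums are at most $5$, so $\|A\|\le5$. The columns $1,\dots,m$ form a symmetric matrix with eigenvalues at least $1$, so $\sigma_{\min}(A)\ge1$.

Let $\phi_0=0$, $\phi_1=1$ and $\phi_{i+1}=3\phi_i-\phi_{i-1}$. By induction, $\phi_m\ge2^{m-1}$. The vectors

$$v_i=(-1)^i\phi_i,\qquad v'_i=v_{m+1-i}\qquad(0\le i\le m+1)$$

lie in $L$. A vector of $L$ is determined by any two consecutive entries. Hence $v$ and $v'$ are circuits, and $\{0,1\}$ and $\{m,m+1\}$ are complements of bases. Using $v$ and $v'$ in (2) gives

$$\max_B\chi_B(W)\ge\phi_m\max\Big\{\frac{W_{mm}}{W_{11}},\frac{W_{11}}{W_{mm}}\Big\}\ge\phi_m$$

for every $W$. Theorem 1 then gives $\Gamma(\mathcal S)\ge\phi_m$ in the box and $\ell_1$ forms.

Since $m$ is even, entries $1$ and $m$ have opposite signs in both circuits. In the standard form, (9) therefore gives $\omega_m\phi_m\le\Gamma(\mathcal S)\,\omega_1$ and $\omega_1\phi_m\le\Gamma(\mathcal S)\,\omega_m$. Multiplying these shows that $\Gamma(\mathcal S)\ge\phi_m$.

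In all three forms, Lemma 5 gives $\tau(\mathcal S)\ge2^{m-2}$. ∎
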